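# Critical Points in Integral Optimization over Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H^\infty_N$ be the space of bounded analytic maps of the unit disk into $\mathbb C^N$. We study the problem

$$OPT^1\qquad \text{minimize }\int_0^{2\pi}\Gamma(e^{i\theta},f(e^{i\theta}))\,\frac{d\theta}{2\pi}\ \text{ over } f\in H^\infty_N .$$

Here $\Gamma$ is smooth and uniformly strictly plurisubharmonic in its second variable, and it satisfies a coercivity condition and a bound on its $\theta$-derivatives. It need not be convex. We ask what the set of *all* critical points looks like.

The continuous critical points are smooth, and they form a compact set containing a global optimizer. They can all be made nondegenerate by a small perturbation of $\Gamma$. In the nondegenerate case they are finite in number and satisfy the Morse relations of a contractible space. The Morse index counts the singular values of a Hankel operator that exceed 1.

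Bounded critical points can behave very differently. We construct such a $\Gamma$, with $N=1$ and no dependence on $\theta$, that has uncountably many strict local optimizers in the supremum norm, each nowhere continuous on the circle.

## 1 Introduction

Let $D$ be the unit disk, $\sigma$ normalized arc length on $\partial D$, and $A_N$ the set of functions in $H^\infty_N$ that are continuous up to $\partial D$. This article concerns the problem

$$OPT^1\qquad \text{given }\Gamma:\partial D\times\mathbb C^N\to\mathbb R,\ \text{ minimize } J(f)=\int\Gamma(\eta,f(\eta))\,d\sigma(\eta)\ \text{ over } f\in H^\infty_N .$$

Helton, Merino and Walker [HMW] derived the first order condition

$$\frac{\partial\Gamma}{\partial z}(\cdot,f)\in\chi H^\infty_N,\qquad \chi(\eta)=\eta. \tag{1}$$

For strictly plurisubharmonic $\Gamma$ they studied Newton's method for (1) near a smooth solution. We ask a global question about the same equation.

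*If $\Gamma$ is strictly plurisubharmonic but not convex, what does the set of all solutions of (1) look like? Is there a law relating the number of optimizers to the number of saddles?*

Under the growth conditions of Definition 1, there is such a law for solutions in $A_N$ (Theorem 2). It fails for solutions in $H^\infty_N$ (Theorem 3). The two kinds of solution are told apart by comparing $f$ with its dilations $f_r(\zeta)=f(r\zeta)$ (Theorem 1).

**Motivation.** Newton's method is attracted to saddles as well as to minimizers. For the supremum version $OPT^\infty$ of the problem, the test function of [HMW, §4.2] has two optimizers and a saddle, and one of the computer runs finds the saddle. The count $2-1=1$ suggests Morse theory. However, $J$ involves no derivatives of $f$, so there is no evident source of compactness. We find one for $OPT^1$: dilation lowers $J$ at a rate that controls the Dirichlet integral of $f$. No claim is made here about $OPT^\infty$.

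Global results for $OPT^\infty$ give a unique smooth optimizer under geometric conditions on the sublevel sets of $\Gamma$. See Helton and Marshall [HM] for $N=1$ and Whittlesey [Wh] for $N>1$. The closest counting theorem that we know is that of Baratchart and Olivi [BO], for the finite dimensional problem of $H^2$ rational approximation of fixed degree. Baratchart and Wielonsky [BW] used it to prove uniqueness, as we do in Corollary 1.

Theorem 3 is a counterpart of the irregular critical points and local minimizers of quasiconvex and polyconvex integrals found by Müller and Šverák [MS], Kristensen and Taheri [KT] and Székelyhidi [Sz]. In that theory even global minimizers can be singular in two dimensions [GT], while here they are smooth. The constructions in those papers start from finite configurations of matrices. This is not possible for us, since finite sets are polynomially convex. We use the Baire category method as presented by Kirchheim [Ki], with oscillating analytic discs of the kind used by Poletsky [Po] and by Bu and Schachermayer [BS].

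**Notation.** The letters $\eta=e^{i\theta}$ and $\xi$ denote points of $\partial D$, and $P_\zeta(\eta)=(1-|\zeta|^2)/|\eta-\zeta|^2$. The norm of $L^2(\sigma)$ is $\|\cdot\|$. The Sobolev space $W^s$ has squared norm $\sum(1+|k|)^{2s}|\hat f_k|^2$. We write $\Pi_-$ for the projection onto frequencies $\le0$, and $\mathcal P_n$ for the $\mathbb C^N$-valued analytic polynomials of degree at most $n$. The matrices $A$ and $B=B^t$ are defined by

$$\Gamma(\eta,z+h)=\Gamma+2\Re\,\frac{\partial\Gamma}{\partial z}^{t}h+\bar h^tAh+\Re\,h^tBh+O(|h|^3).$$

The values of $\partial\Gamma/\partial z$, $A$ and $B$ at $(\eta,f(\eta))$ are written $a_f$, $A_f$ and $B_f$. The derivative of $a_f$ in the direction $h$ is $\overline{A_fh}+B_fh$.

## 2 The critical points of $OPT^1$

### 2.1 Main results

**Definition 1** *A smooth function $\Gamma$ is* admissible, *with constant $c\in(0,1]$, if at every point*

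- *(A1) $A\ge cI$ and $\Gamma\ge c(1+|z|^2)$;*
- *(A2) $\Re\,z^t\frac{\partial\Gamma}{\partial z}\ge c\,\Gamma-1/c$;*
- *(A3) $|\partial_\theta^j\Gamma|\le\Gamma/c$ for $1\le j\le4$.*

No upper bound on the growth in $z$ is imposed. A function $f\in H^\infty_N$ is *critical* if it satisfies (1). The set of critical points in $A_N$ is denoted by $\mathcal C$.

**Theorem 1** *Let $\Gamma$ be admissible and let $f\in H^\infty_N$ be critical. The following are equivalent.*

- *i. $f$ is smooth on $\overline D$.*
- *ii. $f\in A_N$.*
- *iii. $f\in W^{1/2}$.*
- *iv. $\liminf_{r\to1}\,(J(f)-J(f_r))/(1-r)<\infty$.*

*In particular, $f\in H^\infty_N$ is smooth if it minimizes $J$ among all bounded analytic functions close to it in $L^2$.*

The implication from ii to i is also a case of Chirka's theorem on discs attached to totally real manifolds [Ch]. We give a direct proof because we need estimates that also hold for polynomial approximations.

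The second variation at $f\in\mathcal C$ is the real quadratic form

$$q_f(h)=\int\left(\bar h^tA_fh+\Re\,h^tB_fh\right)d\sigma,\qquad h\in H^2_N .$$

We call $f$ *nondegenerate* if $q_f$ has trivial kernel. The *index* of $f$ is the largest real dimension of a subspace on which $q_f$ is negative definite.

Both notions can be read from a Hankel operator, as the kernel is in [HMW, Lemma 6]. Write $A_f=\bar\mu^t\mu$ with $\mu^{\pm1}$ bounded and analytic. Put $\psi=\mu h$ and $M=(\mu^{-1})^tB_f\mu^{-1}$, so that $q_f=\|\psi\|^2+\Re\int\psi^tM\psi\,d\sigma$. The block Hankel matrix $(\hat M_{-j-k})_{j,k\ge0}$ is compact and symmetric. If $s_1\ge s_2\ge\cdots$ are its singular values, Takagi's factorization diagonalizes $q_f$ with coefficients $1\pm s_k$. Hence $f$ is nondegenerate exactly when no $s_k$ equals 1, and

$$\operatorname{ind}f=\#\{k:s_k>1\}.$$

**Theorem 2** *Let $\Gamma$ be admissible.*

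*I. The set $\mathcal C$ is compact in $C^\infty$ and contains a minimizer of $J$ over $H^\infty_N$.*

*II. If every point of $\mathcal C$ is nondegenerate, then $\mathcal C$ is finite and*

$$\sum_{f\in\mathcal C}t^{\operatorname{ind}f}=1+(1+t)S(t), \tag{2}$$

*where $S$ is a polynomial with nonnegative integer coefficients. In particular $\sum_{f\in\mathcal C}(-1)^{\operatorname{ind}f}=1$.*

*III. Assume the hypothesis of II. For every large $R$ and all $n\ge n_0(R)$, the critical points of $J|_{\mathcal P_n}$ with supremum norm less than $R$ are in index preserving bijection with $\mathcal C$. They converge uniformly to the corresponding points of $\mathcal C$ as $n\to\infty$.*

*IV. For every large $n$ and almost every $k$ near $0$ in $\mathcal P_n$, the function $\Gamma+2\Re\,\bar k^tz$ is admissible and satisfies the hypothesis of II.*

The next statement follows at once from I and (2).

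**Corollary 1** *Let $\Gamma$ be admissible. If $s_1<1$ at every point of $\mathcal C$, then $\mathcal C$ is a single point, the global optimizer. If $\mathcal C$ contains two nondegenerate local optimizers, then it contains a third point.*

**Theorem 3** *There is an admissible $\Gamma$, with $N=1$ and independent of $\theta$, for which the following holds. There are an uncountable set $\mathcal W\subset H^\infty_1$ of critical points and constants $c_1,r_1,\varepsilon_0>0$ such that:*

- *i. $J(f+h)\ge J(f)+c_1\|h\|^2$ whenever $f\in\mathcal W$, $h\in H^\infty_1$ and $\|h\|_\infty\le r_1$;*
- *ii. for $f\in\mathcal W$, the essential range of $f$ on every arc has diameter greater than $\varepsilon_0$;*
- *iii. the weak\* closure of $\mathcal W$ contains a ball of $H^\infty_1$.*

### 2.2 Connection with the Newton iteration

For admissible $\Gamma$, the smoothness of the solution assumed in [HMW, Proposition 7] is automatic at every global optimizer and every continuous critical point.

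The functions of Theorem 3 pass the first and second order tests. In fact $\Gamma$ is strongly convex near their essential ranges. Dilation rejects them, because $(J(f)-J(f_r))/(1-r)\to\infty$ by Theorem 1.

The quartic test function of [HMW, (54)] is admissible after adding 1. It is

$$\Gamma=1+|z|^2+|p_1|^2+|p_2|^2,\qquad p_j=100+L_j+\tfrac1{10}z_1z_2,\qquad L_j=\eta z_j+\tfrac1{10}(z_1+z_2).$$

Condition (A1) is clear. We have $z^t\partial p_j/\partial z=2p_j-L_j-200$ and $|L_1|^2+|L_2|^2\le1.44|z|^2$, which give $\Re\,z^t\partial\Gamma/\partial z\ge\Gamma/2-C$. The $\theta$-derivatives are $O((|p_1|+|p_2|+|z|)|z|)$, which gives (A3).

## 3 Smoothness and compactness

### 3.1 Background

For $s>1/2$, the space $W^s$ embeds compactly in the continuous functions and multiplies $W^{s'}$ for $0\le s'\le s$. Composition with a smooth map is bounded on its bounded sets. Applying the Cauchy–Schwarz inequality to each Fourier coefficient gives

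$$\|\Pi_-(Mh)\|_{W^{s-1/2}}\le C_s\|M\|_{W^s}\|h\|,\qquad h\in H^2_N,\ s\ge1. \tag{3}$$

Call an admissible function *tame* if it equals $m|z|^2+\text{const}$ for large $|z|$, where $m>0$ is a constant.

**Lemma 1** *Let $\Gamma$ be admissible with constant $c$. For each $R>0$ there is a tame $\Gamma_R$ that equals $\Gamma$ for $|z|\le R$ and whose constant depends only on $c$.*

*Proof.* Take a smooth convex function $\omega$ with $\omega(t)=1$ for $t\le1/2$ and $\omega(t)=t$ for $t\ge3/2$. Put $F(x,y)=x\,\omega(y/x)$ for $x>0$. This function is convex, and

$$F\ge\max(x,y),\quad F=xF_x+yF_y,\quad 0\le F_x,F_y\le1,\quad F_x+F_y\ge\tfrac23,\quad \partial_x^kF=O(x^{1-k})\ \ (k\ge1).$$

Let $y=m(|z|^2-R^2)$, with $m\ge1$ so large that $y\ge2\Gamma$ on $|z|=R+1$. Set $\Gamma_R=F(\Gamma,y)$ for $|z|\le R+1$, and $\Gamma_R=y$ elsewhere. The required inequalities are clear in the outer region.

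In the inner region $\Gamma_R\ge\Gamma$, and the Levi form is at least $(cF_x+mF_y)I\ge\frac23cI$. Also

$$\Re\,z^t\frac{\partial\Gamma_R}{\partial z}\ge F_x(c\Gamma-1/c)+F_y\,m|z|^2\ge c\,\Gamma_R-1/c .$$

Finally, the chain rule gives $|\partial_\theta^j\Gamma_R|\le C(c)\Gamma$ for $j\le4$. ∎

### 3.2 Critical points with a little regularity are smooth

Let $\Gamma$ be tame, and let $Y$ be $H^2_N$ or some $\mathcal P_n$. We say that $f\in Y$ is *$Y$-critical* if $\int a_f^th\,d\sigma=0$ for all $h\in Y$.

**Lemma 2** *Let $\Gamma$ be tame. Let $\mathcal F$ be relatively compact in $W^{1/2}$ or in $A_N$, and suppose each $f\in\mathcal F$ is $Y$-critical for some $Y$ depending on $f$. Then $\mathcal F$ is bounded in $W^1$. If $Y=H^2_N$ for every $f$, then $\mathcal F$ is bounded in every $W^s$.*

*Proof.* Write $\delta_tg(\eta)=g(e^{it}\eta)-g(\eta)$ and $h=\delta_tf$. Since $Y$ is rotation invariant, $\int(\delta_ta_f)^th\,d\sigma=0$. Moreover

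$$\delta_ta_f=\overline{A_th}+B_th+O(|t|),$$

where $A_t$ and $B_t$ are the averages of $A$ and $B$ at $(\eta,f+sh)$ over $0\le s\le1$. Therefore

$$c\|h\|^2\le\Big|\int h^tB_th\,d\sigma\Big|+C|t|\,\|h\|. \tag{4}$$

The functions $B_t$ are uniformly bounded, and $|\delta_\tau B_t|\le C(|\tau|+|\delta_\tau f|+|(\delta_\tau f)(e^{it}\cdot)|)$.

We claim that there is an integer $m$, independent of $f$ and $t$, and a splitting $B_t=B'+B''$ with the following properties. The term $B'$ is a trigonometric polynomial of degree less than $m$ with uniformly bounded coefficients, and $|\int h^tB''h\,d\sigma|\le\frac c2\|h\|^2$.

If $\mathcal F$ is relatively compact in $A_N$, the $B_t$ are equicontinuous and we take for $B'$ a Fejér mean. In the other case we take a partial sum of the Fourier series. The Hankel matrix of $B''$ then has squared Hilbert–Schmidt norm

$$\sum_{l\ge m}(l+1)|\widehat{B_t}(-l)|^2\le C\int_0^{1/m}\|\delta_\tau B_t\|^2\frac{d\tau}{\tau^2}\le\frac Cm+C\sum_k\min\Big(k,\frac{k^2}m\Big)|\hat f_k|^2 .$$

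As $m\to\infty$, this tends to zero uniformly on compact subsets of $W^{1/2}$. The claim follows.

Only the coefficients $\hat h_k$ with $k<m$ enter $\int h^tB'h\,d\sigma$, so this integral is $O(t^2)$. Now (4) gives $\|\delta_tf\|\le C|t|$, which is the bound in $W^1$.

Suppose next that $Y=H^2_N$ and $f\in W^s$ with $s\ge1$. Put $h=\partial_\theta f$. Differentiating $\Pi_-a_f=0$ gives

$$\Pi_-(\overline{A_fh}+B_fh)=-\Pi_-\Big[\Big(\partial_\theta\frac{\partial\Gamma}{\partial z}\Big)(\cdot,f)\Big]\in W^s .$$

By (3), $\Pi_-(B_fh)\in W^{s-1/2}$. Hence the analytic part of $A_fh$ lies in $W^{s-1/2}$. By (3) again, so does the rest of $A_fh$. Multiplying by $A_f^{-1}$ gives $f\in W^{s+1/2}$, with a uniform bound. Induction finishes the proof. ∎

The last argument also shows that, for smooth $f$,

$$h\in H^2_N\ \text{ and }\ \Pi_-(\overline{A_fh}+B_fh)\in W^s\quad\Longrightarrow\quad h\in W^s. \tag{5}$$

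*Proof of Theorem 1.* By Lemma 1 we may assume that $\Gamma$ is tame. Clearly i implies the other three conditions. By Lemma 2, each of ii and iii implies i. It remains to derive iii from iv.

For fixed $\eta$, the function $\Gamma(\eta,f(\zeta))-c|f(\zeta)|^2$ is bounded and subharmonic in $\zeta$. Its value at $r\eta$ is at most the Poisson integral of its boundary values. Integrate in $\eta$ and use $P_{r\eta}(\xi)=P_{r\xi}(\eta)$ to obtain

$$J(f_r)-c\|f_r\|^2\le\iint\Gamma(\eta,f(\xi))P_{r\xi}(\eta)\,d\sigma(\eta)\,d\sigma(\xi)-c\|f\|^2 .$$

Since $\Gamma$ is smooth in $\eta$, the inner integral is $\Gamma(\xi,f(\xi))+O(1-r)$. Thus

$$c\sum_k(1-r^{2k})|\hat f_k|^2\le J(f)-J(f_r)+C(1-r).$$

Dividing by $1-r$ and applying Fatou's lemma gives iii.

Finally, an $L^2$-local minimizer is critical, and it satisfies iv because $f_r\to f$ in $L^2$. ∎

### 3.3 The a priori bound

Let $f$ be analytic and smooth on $\overline D$. With $dx\,dy$ denoting area in $\zeta$, set

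$$E_f(\eta)=\frac2\pi\int_DP_\zeta(\eta)\,\overline{f'(\zeta)}^{\,t}A(\eta,f(\zeta))\,f'(\zeta)\,dx\,dy .$$

This is a weighted form of the local Dirichlet integral of Richter and Sundberg [RS]. Let $\Lambda$ be the Fourier multiplier $|k|$, acting on the first variable of $\Gamma$.

**Proposition 1** *Let $\Gamma$ be admissible with constant $c$.*

*i. If $f$ is smooth and analytic and $\int a_f^t\,\chi f'\,d\sigma=0$, then*

$$\int E_f\,d\sigma=-\int(\Lambda\Gamma)(\xi,f(\xi))\,d\sigma(\xi). \tag{6}$$

*ii. The set $\mathcal C$ is bounded in the Hölder space $C^{1/2}$ by a constant depending only on $c$.*

*Proof.* Let $G=2\chi\,a_f^tf'$, and expand $\Gamma(\eta,f(\xi))=\sum\Phi_{jk}\eta^j\xi^k$. For fixed $\eta$, put $v(\zeta)=\Gamma(\eta,f(\zeta))$. The radial and angular derivatives of $v$ at $\zeta=\eta$ are $\Re\,G(\eta)$ and $-\Im\,G(\eta)$.

By Green's formula, the radial derivative is that of the harmonic extension of $v|_{\partial D}$, plus $\frac1{2\pi}\int_DP_\zeta(\eta)\Delta v\,dx\,dy$. Therefore

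$$\Re\,G=E_f+\sum|k|\Phi_{jk}\eta^{j+k},\qquad \Im\,G=-\sum ik\,\Phi_{jk}\eta^{j+k}.$$

If $G$ has mean zero, then $\int E_f\,d\sigma=-\sum|k|\Phi_{-k,k}$. This is (6).

Now let $f\in\mathcal C$. It is smooth by Theorem 1, and $G\in\chi H^\infty_1$. So $\Im\,G$ determines $\Re\,G$, and we get

$$E_f(\eta)=\sum_{j,k}\big(k\operatorname{sgn}(j+k)-|k|\big)\Phi_{jk}\,\eta^{j+k}. \tag{7}$$

The factor in parentheses vanishes if $j=0$ or $|k|>|j|$. Otherwise its modulus is at most $2|j|$.

Since $\int a_f^tf\,d\sigma=0$, condition (A2) gives $J(f)\le c^{-2}$. Condition (A3) gives $\Gamma(\eta,z)\le e^{\pi/c}\Gamma(\xi,z)$, and then $|\Phi_{jk}|\le C|j|^{-4}J(f)$ for $j\neq0$. Hence $E_f\le C(c)$ on all of $\partial D$.

Given $\zeta_0\ne0$, take $\eta=\zeta_0/|\zeta_0|$ and restrict the integral defining $E_f$ to the disk $|\zeta-\zeta_0|<(1-|\zeta_0|)/2$. Subharmonicity of $|f'|^2$ yields $(1-|\zeta_0|)|f'(\zeta_0)|^2\le C(c)$. Also $|f(0)|^2\le J(f)/c$. The Hardy–Littlewood criterion gives ii. ∎

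If $\Gamma$ does not depend on $\theta$, then (7) gives $E_f=0$. In that case every continuous critical point is constant. This applies to the function in Theorem 3.

## 4 Counting the continuous critical points

### 4.1 Polynomial critical points converge

**Proposition 2** *Let $\Gamma$ be tame. If $p_i$ is $\mathcal P_{n_i}$-critical and $n_i\to\infty$, then a subsequence of $p_i$ converges uniformly to a point of $\mathcal C$.*

*Proof.* Both $p_i$ and $\chi p_i'$ belong to $\mathcal P_{n_i}$. Testing with the first gives $J(p_i)\le c^{-2}$. Testing with the second shows that (6) holds for $p_i$.

Write $\mathcal D(f)=\sum k|\hat f_k|^2$. We have $\int E_{p_i}\,d\sigma\ge2c\,\mathcal D(p_i)$, and $\Lambda\Gamma$ is bounded and Lipschitz. So a subsequence converges weakly in $W^{1/2}$, and strongly in $L^2$, to some $f$. The limit is $H^2_N$-critical, hence smooth by Lemma 2. In particular (6) holds for $f$ too, and so

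$$\int E_{p_i}\,d\sigma\to\int E_f\,d\sigma .$$

The quantity $\int E_{p_i}\,d\sigma-2c\,\mathcal D(p_i)$ is the integral over $\partial D\times D$ of the nonnegative function

$$\tfrac2\pi P_\zeta(\eta)\,\overline{p_i'}^{\,t}\big(A(\eta,p_i)-cI\big)p_i',$$

and this function converges pointwise. Fatou's lemma gives $\limsup\mathcal D(p_i)\le\mathcal D(f)$. Therefore $p_i\to f$ strongly in $W^{1/2}$. By Lemma 2 the sequence is bounded in $W^1$, so it converges uniformly. ∎

### 4.2 Derivation of the Morse relations

*Proof of Theorem 2.* By Lemma 1 and Proposition 1 there is $R_0$ such that, for all $R\ge R_0$, the continuous critical points of both $\Gamma$ and $\Gamma_R$ have supremum norm less than $R_0$. The two functions therefore have the same set $\mathcal C$.

*Part I.* The set $\mathcal C$ is closed in $A_N$ and bounded in $C^{1/2}$. By Lemma 2 it is compact in $C^\infty$.

The functional $J_R$ associated with $\Gamma_R$ is continuous on $H^2_N$ and coercive. By Proposition 2, its minimizers on $\mathcal P_n$ accumulate at a point of $\mathcal C$, and this point minimizes $J_R$ on $H^2_N$. Given $h\in H^\infty_N$, take $R\ge\max(R_0,\|h\|_\infty)$. Then $J(h)=J_R(h)\ge\min_{\mathcal C}J$.

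*Parts II and III.* Replace $\Gamma$ by $\Gamma_R$, and fix $f\in\mathcal C$. The form $q_f$ is represented on the real Hilbert space $H^2_N$ by an invertible self-adjoint operator $H$. This operator is the sum of an operator $\ge cI$ and a compact one. Let $H_n$ be its compression to $\mathcal P_n$.

There is $\beta>0$ such that $\|H^{-1}\|\le1/(2\beta)$ and $\|H_n^{-1}\|\le1/(2\beta)$ for large $n$. Otherwise there would be unit vectors $h_n\in\mathcal P_n$ with $H_nh_n\to0$ along a subsequence. Their weak limits lie in $\ker H=0$, so compactness gives $\liminf q_f(h_n)\ge c$, a contradiction. By density of the polynomials, $H_n$ has exactly $\operatorname{ind}f$ negative eigenvalues for large $n$.

Choose $\varepsilon$ so that $|q_p(h)-q_f(h)|\le\beta\|h\|^2$ whenever $\|p-f\|_\infty\le\varepsilon$. Averaging the Hessian along segments shows that this ball contains no other point of $\mathcal C$. Thus $\mathcal C$ is finite. The same argument shows that, for large $n$, the ball contains at most one $\mathcal P_n$-critical point. Such a point is nondegenerate and has index $\operatorname{ind}f$.

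To see that there is one, let $F_n$ be half the gradient of $J|_{\mathcal P_n}$, and let $p^0$ be the $n$th Taylor polynomial of $f$. Smoothness of $f$ gives $\|F_n(p^0)\|=O(n^{-2})$. Since $\|p\|_\infty\le\sqrt{n+1}\,\|p\|$ on $\mathcal P_n$, the set $\{p\in\mathcal P_n:\|p-p^0\|\le1/n\}$ lies in our ball for large $n$. On this set the map $p\mapsto p-H_n^{-1}F_n(p)$ is a contraction with constant $1/2$, and it moves the center by $O(n^{-2})$. It therefore has a fixed point.

By Proposition 2, for large $n$ every $\mathcal P_n$-critical point lies in one of these finitely many balls. This proves III.

The function $J|_{\mathcal P_n}$ is now a proper Morse function on a Euclidean space, bounded below and with finitely many critical points. Its Morse relations [Mi, §5] are (2).

*Part IV.* For each $n$ and all sufficiently small $k\in\mathcal P_n$, the function $\Gamma+2\Re\,\bar k^tz$ is admissible with constant $c/4$. Its continuous critical points lie in a compact set $\mathcal K\subset A_N$ that does not depend on $n$ or $k$. The forms $q_f$ are unchanged by the perturbation. The functions $B_f$, $f\in\mathcal K$, are equicontinuous. Approximating them by Fejér means shows that, for large $n$,

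$$q_f(h)\ge\tfrac c2\|h\|^2\qquad(f\in\mathcal K,\ h\in\chi^{n+1}H^2_N). \tag{8}$$

Let $X=W^1\cap H^2_N$, let $\overline X$ be the space of complex conjugates, and define $Q:X\to\overline X$ by $Q[f]=\Pi_-a_f$. The continuous critical points of the perturbed problem are the solutions of $Q[f]+\bar k=0$.

At such a point, $Q'_f$ is the complex conjugate of the self-adjoint Fredholm operator representing $q_f$. By (5), its kernel in $X$ is the kernel of $q_f$, and its range is the annihilator of that kernel for the pairing $\Re\int u^th\,d\sigma$. By (8), no nonzero element of the kernel annihilates $\overline{\mathcal P_n}$.

Hence $(f,k)\mapsto Q[f]+\bar k$ is a submersion along its zero set, for small $k$. The zero set is a manifold of the same dimension as $\mathcal P_n$. Its projection to $k$ is singular exactly where $f$ is degenerate. Sard's theorem completes the proof. ∎

## 5 Nowhere continuous local optimizers

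In this section $N=1$ and $\Gamma=\Gamma(z)$, and we write $\partial\Gamma$ for $\partial\Gamma/\partial z$. A critical point is the first component of a bounded analytic map $(f,g)$, with $g(0)=0$, whose boundary values lie on the graph $w=\partial\Gamma(z)$.

### 5.1 Pushing boundary values to a compact set

Let $U\subset\mathbb C^2$ be bounded and open, and let $K\subset\mathbb C^2$ be compact. We use the following property.

**(P)** *For each $\varepsilon>0$ there is $\rho>0$ such that, for every $x\in U$ with $\operatorname{dist}(x,K)\ge\varepsilon$, some map $\phi$ holomorphic near $\overline D$ satisfies $\phi(0)=x$, $\phi(\overline D)\subset U$ and $|\phi'(0)|\ge\rho$.*

Let $X_0$ be the set of $F=(f,g)\in A_2$ with $F(\partial D)\subset U$ and $g(0)=0$. Let $X$ be its weak closure in $H^2_2$. This is a compact metrizable space of uniformly bounded functions.

**Lemma 3** *If (P) holds, then the maps $F\in X$ with $F(\eta)\in K$ almost everywhere form a residual subset of $X$.*

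*Proof.* The norm is lower semicontinuous on $X$, so it is continuous on a residual set. Let $F$ be a point of continuity. Then every sequence in $X$ that tends weakly to $F$ tends to it in norm. Take $F_i\in X_0$ with $F_i\to F$.

Suppose that $F\notin K$ on a set of positive measure. Then there are $\varepsilon,m>0$ such that, for large $i$, the open set where $\operatorname{dist}(F_i,K)>\varepsilon$ has measure greater than $m$.

Fix such an $i$. By (P) and continuity, this open set contains finitely many disjoint closed arcs $I_j$, of total measure greater than $m$, for which there are polynomial maps $\psi_j$ with

$$\psi_j(0)=0,\qquad|\psi_j'(0)|\ge\rho,\qquad F_i(I_j)+\psi_j(\overline D)\subset U .$$

Choose continuous $\tau_j:\partial D\to[0,1]$, supported in $I_j$, with $\sum\|\tau_j\|^2>m$. Put

$$\Psi(\eta,\xi)=\sum_j\psi_j(\tau_j(\eta)\xi)=\sum_{l\ge1}\Psi_l(\eta)\xi^l .$$

Then $F_i(\eta)+\Psi(\eta,\xi)\in U$ on the torus, and $\|\Psi_1\|^2>\rho^2m$. Both facts persist when the $\tau_j$ are replaced by nearby trigonometric polynomials.

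After this replacement, and for large $n$, the function $\Psi(\eta,\eta^n)$ is an analytic polynomial vanishing at $0$. Its terms $\Psi_l\eta^{nl}$ have disjoint spectra, so its squared norm exceeds $\rho^2m$. It tends weakly to $0$ as $n\to\infty$.

A diagonal choice of $n$ gives $G_i\in X_0$ that tend weakly to $F$ and satisfy $\|G_i-F_i\|^2>\rho^2m$. But both sequences tend to $F$ in norm, a contradiction. ∎

### 5.2 Construction of the performance function

**Proposition 3** *There are an admissible $\Gamma(z)$, a compact subset $K$ of the graph of $\partial\Gamma$, and a bounded open set $U$ that satisfies (P) and contains a point $(z_*,0)$. Moreover, the real Hessian of $\Gamma$ is positive definite on the projection $Z$ of $K$ to the $z$-plane.*

The set $U$ will be a finite union of open pieces, each swept out by holomorphic graphs. Every end of every piece will lie either in $K$ or inside other pieces.

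*Proof.* We work first in coordinates $(z,y)$, and define $w$ in Step 3.

*Step 1: tubes that cover each other's inner ends.* For $u=\pm3$, let $C_u$ be the unit circle centered at $u$. Set

$$V=\{(z,y):z\in C_3\cup C_{-3},\ |y|\le1\}.$$

Choose a finite set $\Xi_u$, disjoint from $C_u$ and within distance $1/10$ of it, with the following property. For each $z_0\in C_u$, the convex hull of $\{1/(z_0-p):p\in\Xi_u\}$ contains the closed disk of radius 10 about $0$ in its interior. Three points suffice for any one $z_0$, and the condition is open in $z_0$, so compactness provides $\Xi_u$. Let $\Xi=\Xi_3\cup\Xi_{-3}$ and $d=\#\Xi$.

Take $(z_0,y_0)\in V$, and let $u$ be the center of the circle that does *not* contain $z_0$. We look for a function

$$h(z)=\frac1{2(z-u)}-\sum_{p\in\Xi}\frac{\nu_p}{z-p}$$

with

$$h(z_0)=y_0,\qquad|h|<1\text{ on }C_u,\qquad\nu_p>0,\qquad\nu:=\tfrac12-\sum\nu_p>0. \tag{9}$$

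For $p\in\Xi_u$ choose $\nu_p>0$ so small that $\sum_{\Xi_u}\nu_p<1/10$ and that $\sum_{\Xi_u}\nu_p/|z-p|<1/10$ on both circles. The equation $h(z_0)=y_0$ then prescribes for $\sum_{\Xi_{-u}}\nu_p/(z_0-p)$ a value of modulus less than 2. By the choice of $\Xi_{-u}$, this value is attained with positive weights of sum $1/5$. On $C_u$ we have $|h|\le\frac12+\frac1{10}+\frac1{15}<1$. So (9) holds.

Put

$$\varphi(z)=|z-u|^{-(d+5)/2}\prod_{p\in\Xi}|z-p|^{1/2},$$

and choose $\epsilon>0$ with $|h|+\epsilon\varphi\le1$ on $C_u$. The *tube*

$$T=\{(z,y):|z-u|>1,\ z\notin\Xi,\ |y-h(z)|<\epsilon\varphi(z)\}$$

is open and contains $(z_0,y_0)$. Its closed end over $C_u$ lies in $V$. Fix finitely many tubes that cover $V$.

*Step 2: the other ends.* Fix one of these tubes and a point $p\in\Xi$ with $|p-u|>1$. Near $p$ we have

$$h=-\frac{\nu_p}{z-p}+b_0+O(|z-p|),\qquad\varphi\asymp|z-p|^{1/2}.$$

Consider the model graphs

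$$\lambda_b(z)=b-\frac{\nu_p}{z-p},\qquad|b-b_0|\le s .$$

On $|z-p|=s$ we have $|\lambda_b-h|=O(s)$. So for small $s$, all these graphs lie inside $T$ over that circle. Fix such an $s$, small enough that $|z-p|\le s$ misses $C_{\pm3}$ and the other points of $\Xi$.

Next fix $s'<s$ so small that each closed fiber of $T$ over $|z-p|=s'$ lies in $\{\lambda_b(z):|b-b_0|<s\}$. This is possible because $|y-\lambda_{b_0}(z)|=O(\sqrt{s'})$ on those fibers.

Near infinity, with a new constant $b_0$, we have

$$h=\frac\nu z+\frac{(d+\nu)b_0}{z^2}+O(|z|^{-3}),\qquad\varphi\asymp|z|^{-5/2}.$$

Here we use the model graphs

$$\lambda_b(z)=-\frac dz+\frac{d+\nu}{z-b},\qquad|b-b_0|\le1/S .$$

On $|z|=S$ we have $|\lambda_b-h|=O(S^{-3})$. Fix $S>5+|b_0|$ so large that these graphs lie inside $T$ over that circle.

The equation $y=\lambda_b(z)$ has the solution $b=vz/(z+v)$, where $v=z^2(y-\nu/z)/(d+\nu)$. On the closed fibers of $T$ this gives $b=b_0+O(|z|^{-1/2})$. So for a large $S'>S$, each closed fiber of $T$ over $|z|=S'$ lies in $\{\lambda_b(z):|b-b_0|<1/S\}$.

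Cut $T$ down to the region where $|z|<S'$ and $|z-p|>s'$ for each of these points $p$. Call the result $T^\circ$. The sets $T^\circ$ still cover $V$.

*Step 3: the function $\Gamma$.* Let $\ell(t)=t-1$ for $t\le1$ and $\ell(t)=\log t$ for $t\ge1$. For small $\delta>0$, the function

$$\Gamma_0(z)=\sum_{p\in\Xi}\ell\big(|z-p|^2/\delta^2\big)+d\Big(\delta^2|z|^2-\ell\big(\delta^2|z|^2\big)\Big)$$

is $C^1$ and subharmonic. Convolve it with a smooth radial probability density supported in $|z|\le\delta^2$, and add $\delta^4|z|^2$. Call the result $\Gamma$. It is smooth, and $\Gamma_{z\bar z}\ge\delta^4$. Put

$$w=y+\beta(z),\qquad\beta(z)=\sum_{p\in\Xi}\frac1{z-p},\qquad\kappa=\delta^{-2}+\delta^4,\qquad\kappa_\infty=d\delta^2+\delta^4 .$$

Radial averaging changes a harmonic function plus a multiple of $|z|^2$ only by a constant. Therefore

$$\partial\Gamma-\beta=\begin{cases}-\dfrac1{z-p}+\kappa(\bar z-\bar p)+\delta^4\bar p,&|z-p|<\delta-\delta^2,\\[2mm]-\dfrac dz+\kappa_\infty\bar z,&|z|>\delta^{-1}+\delta^2 .\end{cases} \tag{10}$$

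*Step 4: caps attached to the graph of $\partial\Gamma$.* Take an end of a tube at $p$, and $|b-b_0|\le s$. Put $\alpha=(\bar b-\delta^4p)/\kappa$ and $r^2=(1-\nu_p)/\kappa$. Define

$$\lambda_b^\delta(z)=b-\frac1{z-p}+\frac{1-\nu_p}{z-p-\alpha}\qquad\text{on }\ |z-p-\alpha|\ge r,\ \ |z-p|\le s .$$

Take an end at infinity, and $|b-b_0|\le1/S$. Put $r^2=(d+\nu)/\kappa_\infty$. Define

$$\lambda_b^\delta(z)=-\frac dz+\frac{d+\nu}{z-b}+\kappa_\infty\bar b\qquad\text{on }\ |z|\ge S,\ \ |z-b|\le r .$$

We have $\alpha=O(\delta^2)$, $0<\nu_p<1$ and $\nu>0$. So for small $\delta$, the boundary circles of radius $r$ lie in the regions covered by (10). On a circle with center $x$ and radius $r$ we have $\bar z=\bar x+r^2/(z-x)$. Substituting this in (10) shows that $\lambda_b^\delta+\beta=\partial\Gamma$ on these circles.

Let $K$ be the graph of $\partial\Gamma$ over the union $Z$ of all these circles, for all tubes, ends and parameters $b$. It is compact. On the part of $Z$ near $p$ we have $\Gamma_{z\bar z}=\kappa$ and $\Gamma_{zz}=O(1)$. On the outer part we have $\Gamma_{z\bar z}=\kappa_\infty$ and $\Gamma_{zz}=\beta'+d/z^2=O(\delta^3)$. Hence $\Gamma_{z\bar z}>|\Gamma_{zz}|$ on $Z$ for small $\delta$, so the real Hessian is positive definite there.

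For each end, let the *cap* $W$ be the union of the graphs of $\lambda_b^\delta$ over the open annuli, with $b$ in the open parameter disk. The real derivatives of $\lambda^\delta_b$ in $b$ are, in the two cases,

$$\dot b\mapsto\dot b+\frac{r^2\,\overline{\dot b}}{(z-p-\alpha)^2},\qquad\quad\dot b\mapsto\kappa_\infty\Big(\overline{\dot b}+\frac{r^2\,\dot b}{(z-b)^2}\Big).$$

They are invertible off the circles of radius $r$. Thus $W$ is open.

As $\delta\to0$, we have $\lambda_b^\delta\to\lambda_b$ uniformly in $b$ on the circles of radii $s,s'$, respectively $S,S'$. Step 2 therefore has two consequences for small $\delta$.

- The closed end of $W$ over $|z-p|=s$, or over $|z|=S$, lies in $T^\circ$.
- The closed end of $T^\circ$ over $|z-p|=s'$, or over $|z|=S'$, lies in $W$.

For the second statement, note that $b\mapsto\lambda_b(z)$ is a homeomorphism of the closed parameter disk onto a set containing the fiber in its interior. By invariance of degree, a uniformly close map still covers the fiber, and does so with interior values of $b$.

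There are finitely many ends, so one $\delta$ serves for all of them.

*Step 5: property (P).* Let $U$ be the union of the sets $T^\circ$ and $W$, written in the coordinates $(z,w)$. The closures of the pieces are compact and avoid $z\in\Xi$, so $U$ is bounded and open. Every closed end of a piece lies in $U$ or in $K$.

If (P) failed, there would be points $x_i$ in a single piece, converging to some $x\notin K$, whose available discs have $|\phi'(0)|\to0$. If $x\in U$, affine discs of a fixed size give a contradiction. Otherwise $x$ lies on no end of the piece. There are two cases.

- The piece is a tube. Then a fixed disk about the $z$-coordinate of $x$ lies in its base. On that disk $\varphi=|\psi|$ with $\psi$ holomorphic. Each $x_i$ lies on a graph $y=h+t_i\psi$ with $|t_i|<\epsilon$, and this graph is contained in $T^\circ$.
- The piece is a cap. Then $x_i$ lies on the graph of $\lambda^\delta_{b_i}$, and we may assume that $b_i$ converges. For large $i$, these graphs are defined over a fixed disk about the $z$-coordinate of $x$ and lie in $W$ there.

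In both cases we obtain discs of a fixed size through $x_i$. This proves (P).

Finally, pick $(z_*,w_*)\in U$. Subtract $2\Re(w_*z)$ from $\Gamma$, and translate $U$ and $K$ by $(0,-w_*)$. At infinity $\Gamma=\kappa_\infty|z|^2+O(|z|)$ and $\partial\Gamma=\kappa_\infty\bar z+O(1)$. So $\Gamma$ is admissible after a constant is added. ∎

### 5.3 Derivation of Theorem 3

*Proof of Theorem 3.* Take $\Gamma$, $U$ and $K$ from Proposition 3. The set $X_0$ contains $(f,0)$ for all $f\in A_1$ uniformly close to $z_*$. By Lemma 3, a residual set of pairs $(f,g)\in X$ satisfies $f\in Z$ and $g=\partial\Gamma(f)$ almost everywhere. Since $g(0)=0$, each such $f$ is critical.

There are $c_1,r_1>0$ such that

$$\Gamma(z+h)\ge\Gamma(z)+2\Re(\partial\Gamma(z)h)+c_1|h|^2\qquad(z\in Z,\ |h|\le r_1).$$

Integrating this inequality gives i.

Choose $\varepsilon_0>0$ and finitely many closed disks $\Delta$, on each of which $\Gamma$ has positive definite Hessian, so that every subset of $Z$ of diameter at most $\varepsilon_0$ lies in one of them. For an open arc $I$, the set

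$$X(I,\Delta)=\{(f,g)\in X:f\in\Delta\text{ a.e. on }I\}$$

is closed in $X$. We claim that it has empty interior.

Suppose not. Then its interior contains some $(f,g)\in X_0$. Since $\partial\Gamma$ is nowhere locally constant, we may add a small constant to $f$ and assume that $g\ne\partial\Gamma(f)$ somewhere on $I$. By Lemma 3 there are $(f_i,g_i)\in X(I,\Delta)$, with $g_i=\partial\Gamma(f_i)$, that tend weakly to $(f,g)$. Let $\tau\ge0$ be continuous and supported in $I$. Strong convexity on $\Delta$ gives, for some $c_0>0$,

$$c_0\int\tau|f_i-f|^2d\sigma\le\Re\int\tau\,(g_i-g)(f_i-f)\,d\sigma+\Re\int\tau\,(g-\partial\Gamma(f))(f_i-f)\,d\sigma .$$

The last integral tends to zero. So does the one before it, because the analytic functions $(g_i-g)(f_i-f)$ are uniformly bounded and tend to zero pointwise in $D$. Hence $f_i\to f$ in measure on $I$, and therefore $g=\partial\Gamma(f)$ on $I$. This contradiction proves the claim.

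Remove from the residual set all the sets $X(I,\Delta)$ for which $I$ has rational endpoints. What remains is still residual. Let $\mathcal W$ consist of the first components of its elements. Then ii holds by the choice of the disks $\Delta$.

The space $X$ has no isolated points, since small constants can be added to the first component of any element of $X_0$. A residual subset of $X$ is therefore uncountable. As $f$ determines $g$, the set $\mathcal W$ is uncountable too.

A residual subset is also dense. So the weak\* closure of $\mathcal W$ contains all $f\in A_1$ close to $z_*$, and with them a ball of $H^\infty_1$. This is iii. ∎

The perturbations in Lemma 3 vanish at the origin, so the lemma also holds when $F(0)$ is any prescribed point of $U$. It follows that $U$ lies in the polynomial hull of $K$. Totally real discs with nontrivial hull go back to Wermer (see [HW]), and hulls of Lagrangian surfaces are studied by Duval and Sibony [DS]. In our example the disc is the graph of the complex gradient of a strictly subharmonic function, and its hull has nonempty interior.

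## 6 References

[BO] L. Baratchart and M. Olivi. Index of critical points in $l^2$-approximation. Systems Control Lett. 10 (1988), 167–174.

[BS] S. Bu and W. Schachermayer. Approximation of Jensen measures by image measures under holomorphic functions and applications. Trans. Amer. Math. Soc. 331 (1992), 585–608.

[BW] L. Baratchart and F. Wielonsky. Rational approximation in the real Hardy space $H_2$ and Stieltjes integrals: a uniqueness theorem. Constr. Approx. 9 (1993), 1–21.

[Ch] E. M. Chirka. Regularity of the boundaries of analytic sets. Mat. Sb. 117 (1982), 291–336.

[DS] J. Duval and N. Sibony. Polynomial convexity, rational convexity, and currents. Duke Math. J. 79 (1995), 487–513.

[GT] A. Guerra and R. Tione. A singular minimizer of a smooth strongly polyconvex functional in two dimensions. arXiv:2609.32404.

[HM] J. W. Helton and D. E. Marshall. Frequency domain design and analytic selections. Indiana Univ. Math. J. 39 (1990), 157–184.

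[HMW] J. W. Helton, O. Merino and T. E. Walker. Algorithms for optimizing over analytic functions. Indiana Univ. Math. J. 42 (1993).

[HW] L. Hörmander and J. Wermer. Uniform approximation on compact sets in $\mathbb C^n$. Math. Scand. 23 (1968), 5–21.

[Ki] B. Kirchheim. Rigidity and Geometry of Microstructures. Lecture Notes 16, Max Planck Institute for Mathematics in the Sciences, Leipzig, 2003.

[KT] J. Kristensen and A. Taheri. Partial regularity of strong local minimizers in the multi-dimensional calculus of variations. Arch. Ration. Mech. Anal. 170 (2003), 63–89.

[Mi] J. Milnor. Morse Theory. Princeton University Press, 1963.

[MS] S. Müller and V. Šverák. Convex integration for Lipschitz mappings and counterexamples to regularity. Ann. of Math. 157 (2003), 715–742.

[Po] E. A. Poletsky. Holomorphic currents. Indiana Univ. Math. J. 42 (1993), 85–144.

[RS] S. Richter and C. Sundberg. A formula for the local Dirichlet integral. Michigan Math. J. 38 (1991), 355–379.

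[Sz] L. Székelyhidi, Jr. The regularity of critical points of polyconvex functionals. Arch. Ration. Mech. Anal. 172 (2004), 133–152.

[Wh] M. A. Whittlesey. Polynomial hulls and an optimization problem. arXiv:math/0407023.
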